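# On Choosing Between Two Estimators Under Quadratic Loss: When a Preliminary Test Dominates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nkurunziza (2015) studies data-weighted combinations of a base estimator and a competing estimator, and carries Gaussian results over to elliptically contoured errors. We ask whether such errors can also create dominance where the Gaussian theory forbids it, namely for weights that take only the values 0 and 1. Under multivariate Student errors with $\nu>2$ degrees of freedom, we prove that some rule choosing between least squares and least squares under $q$ linear restrictions dominates least squares if and only if $q>2(\nu-2)$, whatever the design. For the usual $F$ test we determine all dominating critical values, and we also treat correlated competitors. Under prediction loss, a test at any fixed level dominates once $q$ and the residual degrees of freedom are large enough. Among elliptical laws, the Student family attains the best possible moment threshold. Finally, subset selection by AIC, BIC or $C_p$ dominates least squares when $\nu$ is close to 2.

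## 1 Introduction and statistical model

### 1.1 Introduction

A statistician who doubts a set of linear restrictions usually tests them, and then reports the restricted or the unrestricted least squares (LS) estimator according to the outcome. This preliminary test estimator goes back to Bancroft (1944). Under Gaussian errors it improves on LS when the restrictions are nearly true, but it is always worse for some violations; see Sclove, Morris and Radhakrishnan (1972) and Judge and Bock (1978). Leeb and Pötscher (2005) discuss the corresponding defects of model selection.

The standard remedy is to combine the two estimators with a Stein-type weight, as in Bock (1975) and Judge and Mittelhammer (2004). Nkurunziza (2015) considers the general class $\hat\beta+c\,h\,(\hat\beta-\tilde\beta)$, where $h$ is a function of the data. He allows correlated estimators, singular covariance matrices and elliptical errors. His improving constants $c$ depend on the unknown bias of $\tilde\beta$. Here one estimator must work for all parameter values.

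Work on elliptical errors has mostly shown that Gaussian conclusions survive; see Cellier, Fourdrinier and Robert (1989) and the review by Brandwein and Strawderman (2012). We ask the opposite question. *Can elliptical errors make a plain choice between the two estimators uniformly better than the base estimator, and if so, exactly when?*

The closest earlier work is Giles (1991), who obtained the exact risk of the preliminary test estimator under scale mixtures of normal laws. Giles and Giles (1993) survey the area. Khan and Saleh (2008) compare several estimators of a slope under Student errors and find none uniformly best. The dominance results that we know for preliminary tests in this literature concern the error variance. We know of none for the regression coefficients. In another direction, Perng (1970) and Fox (1981) constructed examples in which a lack of moments makes a best invariant estimator inadmissible.

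Section 1.2 gives the model and summarizes the results. Section 2 derives the risk function, and Section 3 contains the theorems. Section 4 gives numerical values and Section 5 concludes. The technical proofs are in the Appendix.

### 1.2 Statistical model and main contributions

Let $\epsilon=(\epsilon_1',\epsilon_2')'$ have a spherically symmetric density, with $\mathrm E\|\epsilon\|^2<\infty$ and $\epsilon_2$ of dimension $m\geqslant1$. We observe
$$
\hat\beta=\beta+\sigma L_1\epsilon_1,\qquad \tilde\beta=\beta+\gamma+\sigma L_2\epsilon_1,\qquad S=\sigma\|\epsilon_2\|, \tag{1.1}
$$
where $\beta\in\mathbb R^k$ and $\sigma>0$ are unknown and the matrices $L_1,L_2$ are known. In the notation of Nkurunziza (2015), put
$$
A=L_1L_1',\qquad \Sigma=L_1L_2',\qquad \Phi=L_2L_2',\qquad \Xi=A-\Sigma-\Sigma'+\Phi .
$$
Let $q\geqslant1$ be the rank of $\Xi$. The unknown bias $\gamma$ ranges over the column space of $\Xi$. An estimator *dominates* $\hat\beta$ if its mean squared error (MSE) is never larger and is smaller for some parameter value.

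The main example is the regression $y=X\beta+\sigma\epsilon$, with $X$ of size $n\times k$ and rank $k<n$. Here $\hat\beta$ is the LS estimator, $\tilde\beta$ is the LS estimator under $q$ independent linear restrictions, and $S^2$ is the residual sum of squares. After a rotation of $\epsilon$, (1.1) holds with $m=n-k$ and $\Sigma=\Phi$. A weighted quadratic loss is handled by a linear change of parameter. For the prediction loss, whose weight matrix is $X'X$, the matrix $\Xi$ becomes an orthogonal projection.

We call $\epsilon$ a *normal mixture* if $\epsilon=\xi/\sqrt\Lambda$, where $\xi$ is standard Gaussian, $\Lambda>0$ is independent of $\xi$, and $\mathrm E\Lambda^{-1}<\infty$. The density of $\Lambda$, when it exists, is the weighting function $\kappa$. *Student errors* $t_\nu$ (Zellner, 1976) correspond to $\kappa(\ell)\propto \ell^{\nu/2-1}e^{-\nu\ell/2}$. Throughout, $\nu>2$ and
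$$a=\nu-2 .$$

There are four contributions. First, we determine when the $F$ test yields dominance under Student errors (Theorem 3.3 and Corollary 3.4). Second, for $\Sigma=\Phi$ we show that $q>2(\nu-2)$ is the exact threshold among all selection rules (Theorem 3.7). Third, we show that no elliptical law improves on the moment threshold of the Student family (Theorem 3.8). Fourth, we extend the phenomenon to selection among many submodels (Theorem 3.10).

## 2 A class of selection estimators and the risk function

### 2.1 A class of selection estimators

A *selection rule* is a measurable function $h=h(\hat\beta-\tilde\beta,S)$ with values in $\{0,1\}$. It defines the estimator
$$
\hat\beta(h)=\hat\beta-h\,(\hat\beta-\tilde\beta). \tag{2.1}
$$
This is the class of Nkurunziza (2015) with $c=-1$ and an indicator weight. Like the weight of the semiparametric Stein-like estimator considered there, $h$ may use $S$.

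**Example 2.1.**

1. For $t>0$, let $h$ be the indicator of $(\hat\beta-\tilde\beta)'\Xi^{+}(\hat\beta-\tilde\beta)\leqslant tS^2$, where $\Xi^+$ is the Moore–Penrose inverse. We write $\hat\beta^{PT}_t$ for the resulting estimator. It is based on the usual $F$ test with critical value $mt/q$, whose level is the same for all spherical laws.
2. For $b>0$, let $h_b$ be the indicator of $\|\hat\beta-\tilde\beta\|^2\leqslant bS^2$. This rule measures the discrepancy in the metric of the loss.

### 2.2 Risk function

Write $\Xi=PP'$ with $P$ of size $k\times q$, and put
$$
R=P'P,\qquad K=P'(A-\Sigma)PR^{-1},\qquad C=K+K',\qquad \tau=\operatorname{tr}(A-\Phi).
$$
Then $L_1-L_2=PO$ for a matrix $O$ with $OO'=I_q$, and $A-\Sigma=L_1O'P'$. It follows that $K=P'L_1O'$ and $\tau=\operatorname{tr}(C-R)$. If $\Sigma=\Phi$, then $K=R$ and $\tau=\operatorname{tr}\Xi$.

Define $\mu$ by $\gamma=-\sigma P\mu$, and let $e=O\epsilon_1$ and $Z=\mu+e$. Then $\hat\beta-\tilde\beta=\sigma PZ$, and the $F$ test accepts when $\|Z\|^2\leqslant t\|\epsilon_2\|^2$. By reflection symmetry, $\mathrm E(\epsilon_1\mid e,\epsilon_2)=O'e$. Hence the *gain* $G=\sigma^{-2}\{\mathrm{MSE}(\hat\beta)-\mathrm{MSE}(\hat\beta(h))\}$ is
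$$
G(\mu)=\mathrm E\big[h\,(2Z'Ke-Z'RZ)\big]=\mathrm E\big[h\,\{Z'(C-R)Z-2Z'K\mu\}\big]. \tag{2.2}
$$
For fixed $\sigma$, $G$ is continuous in $\mu$. Indeed, $h$ is bounded, the density of $(e,\epsilon_2)$ times any quadratic polynomial in $e$ is integrable, and translation is continuous in $L^1$.

Write $\mu=\sqrt\Delta\,u$ with $\|u\|=1$. For $j\geqslant0$, and with independent chi-square variables, put
$$
I_j=\mathrm P\big(\chi^2_{q+2+2j}\leqslant t\chi^2_m\big),\qquad
p_j=\mathrm E\Big[\Lambda^{-1}e^{-\Lambda\Delta/2}\frac{(\Lambda\Delta/2)^j}{j!}\Big].
$$

**Proposition 2.1.** *For a normal mixture, the gain of $\hat\beta^{PT}_t$ is*
$$
G(\mu)=\tau N_0-(u'Ru)\,N_1-(u'Cu)\,N_2, \tag{2.3}
$$
*where*
$$
N_0=\sum_{j\geqslant0}p_jI_j,\qquad N_1=\sum_{j\geqslant0}2jp_jI_j,\qquad N_2=\sum_{j\geqslant0}\{2(j+1)p_{j+1}-2jp_j\}I_j\geqslant0 .
$$

The proof is in the Appendix. For restricted LS under prediction loss, (2.3) is a rearrangement of the known risk (Giles, 1991).

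## 3 Main results

The answer is expressed through one function. With $x=t/(1+t)$ and ${}_2F_1$ the Gauss hypergeometric series, let
$$
J(\nu,t)=\frac{2(\nu-2)}{\nu}\;x\,\frac{d}{dx}\log{}_2F_1\Big(\frac\nu2,\frac{q+m+2}2;\frac{q+4}2;x\Big). \tag{3.1}
$$
We begin with two propositions, both proved in the Appendix.

**Proposition 3.1.** *The function $J$ is positive, continuous and strictly increasing in each argument. It tends to $0$ as $t\to0$ or $\nu\to2$, and to $\infty$ as $t\to\infty$. Moreover, with $\zeta=(J+q)/(J+a)$,*
$$
t=\frac Ja\cdot\frac{a\zeta+2+2\vartheta}{a\zeta+2+m} \tag{3.2}
$$
*for some $\vartheta>0$. We have $\vartheta\leqslant1$ if $m\geqslant2$, and $\vartheta=1$ if $m=2$.*

**Assumption $(\mathcal H_\nu)$:** *The error is a normal mixture, and $\ell^{1-\nu/2}\kappa(\ell)$ is nonincreasing.*

This holds for $t_{\nu'}$ whenever $2<\nu'\leqslant\nu$. It also holds for the slash law, for which $\kappa(\ell)\propto\ell^{\nu/2-1}$ on $(0,1)$.

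**Proposition 3.2.** *Under $(\mathcal H_\nu)$, for every $\Delta\geqslant0$,*
$$N_1/N_0<J(\nu,t),\qquad N_2/N_0\leqslant\nu-2 .$$
*Under $t_\nu$ errors, both ratios tend to these bounds as $\Delta\to\infty$.*

The two bounds are approached simultaneously, and this gives an exact criterion.

**Theorem 3.3.** *Suppose that the errors are $t_\nu$.*

1. *If $\hat\beta^{PT}_t$ dominates $\hat\beta$, then*
$$
\operatorname{tr}(A-\Phi)\geqslant\lambda_{\max}\{J(\nu,t)R+(\nu-2)C\}. \tag{3.3}
$$
*If $C$ is nonnegative definite, then (3.3) is also sufficient, and the MSE is strictly smaller at every parameter value.*
2. *For arbitrary $C$, some $t>0$ yields dominance if and only if*
$$\operatorname{tr}(A-\Phi)>(\nu-2)\max\{\lambda_{\max}(C),0\}.$$

*Proof.* Divide (2.3) by $N_0$ and let $\Delta\to\infty$ with $u$ fixed. By Proposition 3.2 the limit is $\tau-u'(JR+aC)u$, so dominance implies (3.3). If $C$ is nonnegative definite, the same proposition gives $G/N_0>\tau-u'(JR+aC)u$ for every $\Delta$. This proves the first statement.

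If dominance holds, then $G(0)=\tau N_0\geqslant0$. Thus $\operatorname{tr}C=\tau+\operatorname{tr}R>0$, and $\lambda_{\max}(C)>0$. Since $JR$ is positive definite, (3.3) gives $\tau>a\lambda_{\max}(C)$. Conversely,
$$
G/N_0\geqslant\tau-J\lambda_{\max}(R)-a\max\{\lambda_{\max}(C),0\},
$$
and $J\to0$ as $t\to0$. ∎

**Remark 3.1.** The criterion shows the role of correlation. Let $A=I_k$, $\Phi=s^2I_k$ and $\Sigma=\rho sI_k$, with $0<s<1$ and $|\rho|\leqslant1$. A dominating $F$ test exists exactly when
$$k(1-s^2)>2(\nu-2)(1-\rho s).$$
A larger correlation $\rho$ therefore lowers the required dimension.

**Corollary 3.4.** *Suppose that $\Sigma=\Phi$ and that the errors are $t_\nu$. Let $d=\operatorname{tr}\Xi/\lambda_{\max}(\Xi)$. Then $\hat\beta^{PT}_t$ dominates $\hat\beta$ if and only if*
$$
d>2(\nu-2)\quad\text{and}\quad t\leqslant t_*,
$$
*where $t_*$ is the unique root of $J(\nu,t)=d-2(\nu-2)$. Further,*
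$$
t_*>\frac{\nu-1}{\nu-2}\,t_0,\qquad\text{where}\quad t_0=\frac{2(d-2\nu+4)}{m+2\nu-2}. \tag{3.4}
$$
*If $d=q$, as under prediction loss, and $m\geqslant2$, then*
$$
t_*\leqslant\frac{\nu}{\nu-2}\,t_0, \tag{3.5}
$$
*with equality for $m=2$.*

*Proof.* Here $C=2R$ and $\lambda_{\max}(R)=\lambda_{\max}(\Xi)$, so (3.3) reads $J\leqslant d-2a$. Proposition 3.1 gives the first statement. At $t=t_*$ we have $\zeta=(d+q-2a)/(d-a)\geqslant2$, with equality when $d=q$. Since $\vartheta>0$, (3.2) yields
$$
t_*>\frac{d-2a}{a}\cdot\frac{a\zeta+2}{a\zeta+2+m}\geqslant\frac{d-2a}{a}\cdot\frac{2a+2}{2a+2+m},
$$
which is (3.4). Taking $\zeta=2$ and $\vartheta\leqslant1$ in (3.2) gives (3.5). ∎

**Remark 3.2.** The case $m=2$, $K=R=I_q$ can be checked directly. There $I_j=x^{q/2+1+j}$, and the gain is a positive multiple of
$$
q-\frac{(\nu-2)(2-x)\Delta}{\nu+(1-x)\Delta}.
$$
The subtracted term is bounded in $\Delta$, whereas its Gaussian counterpart is $(2-x)\Delta$. Under Student errors, a large violation passes the test mainly when the common error scale is comparably large. On that event LS is inaccurate too.

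The condition $d>2(\nu-2)$ involves the design and concerns one particular test. The next two propositions, proved in the Appendix, remove both limitations.

**Proposition 3.5.** *Suppose that $\Sigma=\Phi$ and that the errors are $t_\nu$. As $b\to0$, the gain of $\hat\beta(h_b)$ is a positive multiple of*
$$
q-2(\nu-2)\frac{\Delta}{\nu+\Delta}+O(b),
$$
*where the remainder is uniform in $\mu$.*

**Proposition 3.6.** *Suppose that $\Sigma=\Phi$ and that the error is a normal mixture. Let $0<\delta\leqslant1/2$ and $s=(q-\delta)/2$, and assume $\mathrm E\Lambda^{-1-s/2}<\infty$. For every selection rule and every fixed $\sigma$,*
$$
\int_{\mathbb R^q}G(\mu)\|\mu\|^{s-q}\,d\mu\leqslant c_0\,\delta^{2+q/2}\,\mathrm E\Lambda^{-1-s/2},
$$
*where $c_0$ depends only on $q$ and $R$.*

**Theorem 3.7.** *Suppose that $\Sigma=\Phi$ and that the errors are $t_\nu$. Some selection rule dominates $\hat\beta$ if and only if*
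$$q>2(\nu-2).$$
*In that case $h_b$ does so for all small $b$. Otherwise no selection rule does so, even if $\sigma$ is known.*

*Proof.* Sufficiency follows from Proposition 3.5. For necessity we argue in the manner of Blyth (1951). Let $q\leqslant2a$, fix $\sigma$, and suppose that $G\geqslant0$. Since $a-s\geqslant\delta/2$,
$$
\mathrm E\Lambda^{-1-s/2}=(\nu/2)^{1+s/2}\,\frac{\Gamma((a-s)/2)}{\Gamma(\nu/2)}=O(1/\delta).
$$
Letting $\delta\to0$ in Proposition 3.6 and using Fatou's lemma, we get $\int G(\mu)\|\mu\|^{-q/2}d\mu=0$. By continuity $G\equiv0$, so the rule improves nowhere. ∎

**Remark 3.3.** The same proof excludes all selection rules for every normal mixture with $\mathrm E\|\epsilon\|^{2+q/2}<\infty$, including the Gaussian law. For a single restriction, such as the Cobb–Douglas restriction that motivates Nkurunziza (2015), the Student threshold is $\nu<5/2$.

### 3.1 Extension to elliptically contoured errors

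Fix $t$, and suppose that $\tau>0$ and that $C$ is nonnegative definite. Both conditions hold when $\Sigma=\Phi$. As $\nu$ runs over $(2,\infty)$, the right side of (3.3) increases continuously and strictly from $0$ to $\infty$. Let $\nu_*$ be the unique value giving equality.

By Theorem 3.3, dominance holds under $t_\nu$ exactly when $\nu\leqslant\nu_*$, that is, exactly when $\mathrm E\|\epsilon\|^{\nu_*}=\infty$. We now show that this moment condition is necessary for every elliptical law.

**Theorem 3.8.**

1. *Under $(\mathcal H_{\nu_*})$, the estimator $\hat\beta^{PT}_t$ dominates $\hat\beta$.*
2. *If $\epsilon$ has any spherical density with $\mathrm E\|\epsilon\|^{\nu_*}<\infty$, then $\hat\beta^{PT}_t$ does not dominate $\hat\beta$.*

*Proof.* The first statement follows from (2.3) and Proposition 3.2.

For the second, we use the fact that integration against a power of the norm separates out the radial law, as in Maruyama and Strawderman (2005). Take $\nu=\nu_*$ and a unit vector $u$ with $u'(JR+aC)u=\tau$. With $Z_r=ru+e$, put
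$$
\Psi(\epsilon)=\int_0^\infty \mathbb I\{\|Z_r\|^2\leqslant t\|\epsilon_2\|^2\}\,(2Z_r'Ke-Z_r'RZ_r)\,r^{a-1}dr .
$$
The integrand vanishes for $r>(1+\sqrt t)\|\epsilon\|$, so its absolute integral is at most a constant times $\|\epsilon\|^{\nu_*}$. Also, $\Psi$ is homogeneous of degree $\nu_*$. By Fubini's theorem,
$$
\int_0^\infty G(ru)\,r^{a-1}dr=\mathrm E\|\epsilon\|^{\nu_*}\;\mathrm E\Psi(\epsilon/\|\epsilon\|). \tag{3.6}
$$

The last factor is the same for all spherical laws, so we compute it for the Gaussian law. There $\int_0^\infty p_j\,r^{a-1}dr$ is proportional to $w_j=(a/2)_j/j!$, where $(\cdot)_j$ is the rising factorial. By (2.3) and identities (A.1) and (A.2) of the Appendix, the left side of (3.6) is then a positive multiple of $\tau-Ju'Ru-au'Cu=0$.

Hence (3.6) vanishes for every spherical law with the stated moment. Since $G$ is continuous and $G(0)=\tau\,\mathrm E(h\|e\|^2)/q>0$, we must have $G(ru)<0$ for some $r$. ∎

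### 3.2 Further extensions and statistical practice

In this subsection we consider the regression model under prediction loss, so that $d=q$.

#### 3.2.1 The usual critical values

**Corollary 3.9.**

1. *Mallows' $C_p$, which selects $\tilde\beta$ when $F\leqslant2$, dominates LS under $t_\nu$ errors whenever*
$$
\frac1q+\frac1m\leqslant\frac1{2(\nu-1)(\nu-2)} .
$$
2. *For the $F$ test at any fixed level in $(0,1)$,*
$$
\nu_*\Big(\frac4q+\frac2m\Big)\longrightarrow1\qquad\text{as } q,m\to\infty .
$$
*In particular, for every $\nu>2$ the test dominates LS under $t_\nu$ errors once $q$ and $m$ are large enough.*

*Proof.* The first condition is a rearrangement of $2q/m\leqslant t_0(\nu-1)/(\nu-2)$, so (3.4) applies.

For the second statement, fix $c\in(0,2)$ with $c\ne1$. Put $\nu=c/(4/q+2/m)$ and $\theta=(4/q)/(4/q+2/m)$. Then $\nu\to\infty$ and $q>2\nu$. By (3.4) and (3.5),
$$
\frac{mt_*}q=\frac{2-c\theta}{1+c(1-\theta)}+o(1)=1+\frac{1-c}{1+c(1-\theta)}+o(1).
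$$
Every fixed quantile of $F_{q,m}$ tends to $1$. Thus dominance eventually holds if $c<1$ and eventually fails if $c>1$. ∎

#### 3.2.2 Selection among several submodels

Let $V_1,\dots,V_L$ be proper subspaces of the column space of $X$. Let $Q_i$ be the orthogonal projection on the complement of $V_i$ within that space. Consider a measurable procedure that selects either the full model or one of the $V_i$, and then fits it by LS. We assume that there are constants $0<t_1\leqslant t_2$ such that, almost surely:

- **(S1)** if $\|Q_iy\|^2\leqslant t_1S^2$ for some $i$, the full model is not selected;
- **(S2)** if $V_i$ is selected, then $\|Q_iy\|^2\leqslant t_2S^2$.

For $C_p$, take any $t_1<2/m$ and $t_2=2k/m$. For AIC and BIC, take any $t_1<e^{\lambda/n}-1$ and $t_2=e^{\lambda k/n}-1$, with $\lambda=2$ and $\lambda=\log n$ respectively.

**Theorem 3.10.** *There is $\nu_0>2$, depending only on $n,k,L,t_1,t_2$, with the following property. Under $t_\nu$ errors with $2<\nu<\nu_0$, every procedure satisfying (S1) and (S2) has strictly smaller prediction risk than LS, for all $X$, $\beta$ and $\sigma$.*

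The proof is in the Appendix. The value of $\nu_0$ that it gives is very close to 2, and we do not claim that it is sharp.

## 4 Numerical illustration

Table 1 evaluates (3.4) and (3.5) for the largest dominating critical value $F_*=mt_*/q$ under prediction loss. No simulation is involved.

**Table 1.** Bounds on $F_*$ and the test at the 5% level.

| $\nu$ | $q$ | $m$ | Lower bound | Upper bound | 5% point of $F_{q,m}$ | 5% test dominates LS |
|---|---|---|---|---|---|---|
| 3 | 3 | 21 | 1.12 | 1.68 | 3.07 | no |
| 3 | 6 | 40 | 2.42 | 3.64 | 2.34 | yes |
| 4 | 12 | 120 | 1.90 | 2.54 | 1.83 | yes |
| 5 | 10 | 120 | 1.00 | 1.25 | 1.91 | no |
| 5 | 20 | 120 | 1.75 | 2.19 | 1.66 | yes |

The first row has the dimensions of the Cigarette data analysed by Nkurunziza (2015), with the three slopes tested jointly. Under $t_3$ errors, choosing between the two models by adjusted $R^2$, which has critical value 1, dominates LS. Neither $C_p$ nor the 5% test does.

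The improvement can be large. When the restrictions hold, (2.3) shows that $\hat\beta^{PT}_t$ obtains the fraction $I_0$ of the MSE reduction achieved by $\tilde\beta$. For the 5% test in the second row, this fraction is about 0.88.

## 5 Conclusion

The failure of preliminary testing to dominate LS depends on the tails of the error law. Under Student errors, a choice between the restricted and unrestricted estimators can dominate exactly when $q>2(\nu-2)$. For the $F$ test, the dominating critical values form an interval. Under prediction loss, it contains the conventional values when $q$ and $m$ are large enough relative to $\nu$.

These results concern elliptical errors, whose coordinates share one random scale, and the risk is averaged over that scale. They say nothing about independent Student errors. Two questions remain open: the threshold among all selection rules when $\Sigma\ne\Phi$, and the best $\nu_0$ in Theorem 3.10.

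## A Appendix

We use Chebyshev's association inequality: a nondecreasing and a nonincreasing function of the same random variable have nonpositive covariance.

Let $Y$ be a random variable with
$$
\mathrm P(Y=2i)\;\propto\;\frac{(\nu/2)_i\,((q+m+2)/2)_i}{((q+4)/2)_i\;i!}\,x^i,\qquad i\geqslant0 .
$$
Then (3.1) says that $J=(a/\nu)\,\mathrm EY$.

**Proposition A.1.** *The numbers $w_j=(a/2)_j/j!$ satisfy*
$$
2(j+1)w_{j+1}-2jw_j=aw_j, \tag{A.1}
$$
$$
\sum_j2jw_jI_j=J\sum_jw_jI_j<\infty. \tag{A.2}
$$

*Proof.* Identity (A.1) is immediate. By induction on $i$,
$$
\sum_{j\leqslant i}w_j=\frac{(\nu/2)_i}{i!},\qquad \sum_{j\leqslant i}2jw_j=\frac a\nu\,2i\,\frac{(\nu/2)_i}{i!}.
$$
Now $I_i$ is the Beta$(r,m/2)$ distribution function at $x$, with $r=q/2+1+i$. Integration by parts gives
$$
I_i-I_{i+1}=\frac{\Gamma(r+m/2)}{\Gamma(r+1)\Gamma(m/2)}\,x^r(1-x)^{m/2}\;\propto\;\frac{((q+m+2)/2)_i}{((q+4)/2)_i}\,x^i .
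$$
Substitute $I_j=\sum_{i\geqslant j}(I_i-I_{i+1})$ in both sums of (A.2) and change the order of summation. Both converge because $x<1$, and their ratio is $(a/\nu)\mathrm EY$. ∎

**Proof of Proposition 2.1.** If $U\sim\mathcal N_q(\theta,I_q)$ and $f$ is bounded and measurable, then (Judge and Bock, 1978, Appendix B)
$$
\mathrm E[f(\|U\|^2)U]=\theta\,\mathrm Ef\big(\chi^2_{q+2}(\|\theta\|^2)\big),
$$
$$
\mathrm E[f(\|U\|^2)UU']=I_q\,\mathrm Ef\big(\chi^2_{q+2}(\|\theta\|^2)\big)+\theta\theta'\,\mathrm Ef\big(\chi^2_{q+4}(\|\theta\|^2)\big).
$$
Apply these to $U=\sqrt\Lambda Z$ given $(\Lambda,\epsilon_2)$, and expand the noncentral laws as Poisson mixtures. We have
$$\Delta\,\mathrm E\big[e^{-\Lambda\Delta/2}(\Lambda\Delta/2)^j/j!\big]=2(j+1)p_{j+1},$$
so (2.2) becomes
$$
G=\tau N_0+u'(C-R)u\,N_1-u'Cu\sum_j2(j+1)p_{j+1}I_j .
$$
This is (2.3). The series converge because $\sum p_j=\mathrm E\Lambda^{-1}$ and $\sum2jp_j=\Delta$. Finally, $N_2=\sum_j2(j+1)p_{j+1}(I_j-I_{j+1})\geqslant0$. ∎

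**Proof of Proposition 3.1.** The law of $Y$ has a strictly increasing likelihood ratio in $x$ and in $\nu$. This gives the monotonicity. Continuity and the two zero limits follow from the series. The coefficient of $x^i$ is of order $i^{(\nu+m)/2-2}$, which is not summable, so $\mathrm EY\to\infty$ as $x\to1$.

Put $g(y)=x(y+q+m+2)/(y+q+4)$ and $M=\mathrm EY=\nu J/a$. The ratio of successive probabilities gives, for every polynomial $f$,
$$
\mathrm E[Yf(Y-2)]=\mathrm E[(Y+\nu)g(Y)f(Y)]. \tag{A.3}
$$
With $f(y)=y+q+4$ and $x=t/(1+t)$, this becomes
$$
\mathrm EY^2+(q+2)M=t\{(\nu+m)M+\nu(q+m+2)\}. \tag{A.4}
$$
Define $\vartheta>0$ by $\operatorname{var}Y=2\vartheta M(1+M/\nu)$. The two sides of (A.4) are then
$$
\frac{\nu J}{a}\Big\{J+q+\frac{2(1+\vartheta)(J+a)}a\Big\}\qquad\text{and}\qquad \frac{\nu t}{a}\{a(J+q)+(m+2)(J+a)\}.
$$
Equating them gives (3.2).

If $m\geqslant2$, then $g$ is nonincreasing. Use (A.3) with $f(y)=1$ and $f(y)=y$, and apply Chebyshev's inequality under the law of $Y$ weighted by $Y+\nu$. We obtain
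$$
\mathrm EY^2-2M\leqslant M\,\frac{\mathrm EY^2+\nu M}{M+\nu},
$$
which is equivalent to $\vartheta\leqslant1$. For $m=2$ the function $g$ is constant, so equality holds. ∎

**Proof of Proposition 3.2.** If $\Delta=0$, then $N_1=N_2=0$. Let $\Delta>0$ and $\varphi(\ell)=\ell^{1-\nu/2}\kappa(\ell)$. A change of variable gives $p_j=w_jr_j$, where
$$
r_j=(2/\Delta)^{a/2}\,\Gamma(a/2)\;\mathrm E\varphi\big(\chi^2_{a+2j}/\Delta\big).
$$
The sequence $r_j$ is nonincreasing because $\varphi$ is. It is not constant, since $0<\sum p_j<\infty=\sum w_j$.

By (A.1), $2(j+1)p_{j+1}-2jp_j\leqslant ap_j$, and so $N_2\leqslant aN_0$. Next apply Chebyshev's inequality to $2j$ and $r_j$, under the probabilities proportional to $w_jI_j$. The inequality is strict here, and with (A.2) it gives $N_1/N_0<J$.

Under $t_\nu$ errors, $r_j\propto\varrho^j$ with $\varrho=\Delta/(\nu+\Delta)$. As $\varrho\uparrow1$, monotone convergence and (A.2) give $N_1/N_0\to J$. Also $N_2=\varrho(aN_0+N_1)-N_1$, so $N_2/N_0\to a$. ∎

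**Proof of Proposition 3.5.** Since $K=R$, we have $G=\mathrm E[h_b(Z'RZ-2Z'R\mu)]$. Put $\bar n=\nu+q+m$ and $W=\nu+\Delta+\|v\|^2$. The density of $(Z,\epsilon_2)$ at $(z,v)$ is proportional to
$$
W^{-\bar n/2}(1+\alpha-\eta)^{-\bar n/2},\qquad \alpha=\|z\|^2/W,\quad \eta=2z'\mu/W .
$$
The rule accepts on the ellipsoid $z'Rz\leqslant b\|v\|^2$. There $\alpha\leqslant b/\lambda_{\min}(R)$ and $\eta^2\leqslant4\alpha$. Hence, uniformly in $(z,v,\mu)$, the even and odd parts in $z$ of the second factor are
$$
1+O(b)\qquad\text{and}\qquad \bar n\,\frac{z'\mu}{W}\{1+O(b)\}.
$$

Over the ellipsoid, $\int zz'\,dz=c_b\|v\|^{q+2}R^{-1}$ for a constant $c_b>0$. Moreover, $|(z'R\mu)(z'\mu)|/W$ is at most a constant times $z'Rz$, because $\Delta\leqslant W$. Integrating in $z$ and using the symmetry $z\mapsto-z$, we find that $G$ is a positive multiple of
$$
\int_{\mathbb R^m}\|v\|^{q+2}W^{-\bar n/2}\Big\{q-\frac{2\bar n\Delta}{W}+O(b)\Big\}dv .
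$$
The measure $\|v\|^{q+2}W^{-\bar n/2}dv$ is finite since $\nu>2$. After normalization, it gives $(\nu+\Delta)/W$ the Beta$(a/2,(q+m+2)/2)$ law, whose mean is $a/\bar n$. The result follows. ∎

**Proof of Proposition 3.6.** Since $K=R$, we have $G=\mathrm E[h(e'Re-\mu'R\mu)]$. The positive part of the integrand is at most $e'Re\;\mathbb I\{\mu'R\mu\leqslant e'Re\}$. Its integral against $\|\mu\|^{s-q}d\mu$ is at most a constant times $\|e\|^{2+s}$, which has finite mean. We may therefore change the order of integration, allowing the value $-\infty$.

Given $\Lambda$, substitute $\mu=\theta/\sqrt\Lambda$ and $Z=z/\sqrt\Lambda$. Let $\bar h(\Lambda,z)\in[0,1]$ be the conditional mean of $h$ over $\epsilon_2$; it does not involve $\theta$. With $\phi$ the standard Gaussian density,
$$
\int G(\mu)\|\mu\|^{s-q}d\mu=\mathrm E\Big[\Lambda^{-1-s/2}\int\bar h(\Lambda,z)B(z)\,dz\Big],
$$
where
$$
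B(z)=\int(z'Rz-2z'R\theta)\,\phi(z-\theta)\,\|\theta\|^{s-q}d\theta .
$$
Polar coordinates give
$$
\int e^{z'\theta-\|\theta\|^2/2}\|\theta\|^{s-q}d\theta=c_s\sum_{j\geqslant0}\frac{(s/2)_j}{(q/2)_j}\frac{(\|z\|^2/2)^j}{j!},
$$
where $c_s>0$ is bounded for $s\in[q/4,q/2]$. From this identity and its gradient in $z$,
$$
B(z)=c_s\,\phi(z)\,z'Rz\sum_{j\geqslant0}\frac{(s/2)_j}{(q/2)_j}\cdot\frac{\delta-2j}{q+2j}\cdot\frac{(\|z\|^2/2)^j}{j!}.
$$
All terms with $j\geqslant1$ are negative. Keep only $j=0,1$ and note that $s(2-\delta)/(q+2)\geqslant1/8$. The sum is then at most $(\delta-\|z\|^2/16)/q$. Thus $B$ can be positive only on $\|z\|^2\leqslant16\delta$, and $\int\max(B,0)\,dz\leqslant c_0\delta^{2+q/2}$. ∎

**Proof of Theorem 3.10.** Conditions (S1) and (S2) are scale invariant, so we may take $\sigma=1$. Suppose that $a\leqslant1$. Put $\delta_i=\|Q_iX\beta\|$ and $\delta=\min_{1\leqslant i\leqslant L}\delta_i$. Let $\hat\imath$ be the selected index, with $\hat\imath=0$, $Q_0=0$ and $\delta_0=0$ for the full model.

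The reduction in prediction loss is $\|Q_{\hat\imath}\epsilon\|^2-\delta_{\hat\imath}^2$. With $T=\sqrt\Lambda$, its mean is a positive multiple of
$$
\mathrm E^*\|Q_{\hat\imath}\xi\|^2-\mathrm E^*[T^2\delta_{\hat\imath}^2], \tag{A.5}
$$
where $\mathrm E^*$ refers to the law weighted by $\Lambda^{-1}$. Under that law, $T$ is independent of $\xi$ and has density proportional to $r^{a-1}e^{-\nu r^2/2}$. Let $H$ be its distribution function, and read $H(1/\delta)$ as $1$ when $\delta=0$. Since $e^{-\nu r^2/2}$ decreases,
$$
H(cr)\leqslant c^aH(r)\quad(c\geqslant1),\qquad \mathrm E^*[T^2\,\mathbb I\{T\leqslant r\}]\leqslant\frac a{a+2}\,r^2H(r). \tag{A.6}
$$

We first bound the second term of (A.5). If $\hat\imath=i\geqslant1$, then (S2) gives $T\delta_i\leqslant D$, where $D=1+(1+\sqrt{t_2})\|\xi\|$. Condition on $\xi$, apply (A.6) and sum over $i$. This gives
$$
\mathrm E^*[T^2\delta_{\hat\imath}^2]\leqslant aL\,\mathrm E(D^3)\,H(1/\delta).
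$$

For the first term, let $\Pi$ be the orthogonal projection on the column space of $X$. The event
$$1+\|\Pi\xi\|\leqslant\sqrt{t_1}\,\|\xi-\Pi\xi\|$$
has a probability $p>0$ that depends only on $n,k,t_1$. Let $\mathcal E$ be its intersection with $\{\min_{i\geqslant1}\|Q_i\xi\|\geqslant p/(2L)\}$. Since $\mathrm P(\|Q_i\xi\|<r)\leqslant r$ for all $r>0$, we have $\mathrm P(\mathcal E)\geqslant p/2$.

On $\mathcal E\cap\{T\delta\leqslant1\}$, an index with $\delta_i=\delta$ satisfies $\|Q_iy\|^2\leqslant t_1S^2$. By (S1), $\hat\imath\neq0$ on this event. Therefore
$$
\mathrm E^*\|Q_{\hat\imath}\xi\|^2\geqslant\frac{p^3}{8L^2}\,H(1/\delta).
$$
It follows that (A.5) is positive whenever $\nu-2<p^3/\{8L^3\,\mathrm E(D^3)\}$. ∎
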